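# The Complexity of Tree Pruning With Subadditive Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary tree can be pruned in linear time under an additive penalty, whereas the known method for a subadditive penalty first computes the entire CART sequence. We ask how much computation a given penalty requires on a given tree, and determine this up to absolute constant factors for every tree $T$ and every subadditive penalty $\Phi$. The answer is $\Theta(|T|+\log N)$, where $N$ counts the nested sequences of pruned subtrees whose sizes are the points at which $\Phi$ changes slope. A single deterministic algorithm attains the bound. No algebraic computation tree beats it, even one designed for the particular $T$ and $\Phi$. It follows that 1) for the square root penalty, finding one optimal subtree is as hard as finding the whole family of prunings, on every tree; 2) a dominated penalty is never easier than a subadditive penalty that dominates it; and 3) a penalty allows linear time pruning of all trees exactly when the partition into its linear pieces has bounded entropy.**

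***Index Terms*—Algebraic computation trees, decision trees, hook length formula, subadditive penalties, tree pruning, universal optimality.**

## I. Introduction

A penalty for pruning a tree is chosen partly for its statistical properties and partly for the ease of the resulting optimization. This paper measures the second consideration exactly, for the class of subadditive penalties introduced by Scott [1].

Let $T$ be a rooted binary tree with $|T|=n+1\ge 2$ leaves, and write $S\preccurlyeq T$ if $S$ is a pruned subtree. Each node $t$ has a real cost $\rho(t)>0$, and $\rho(S)$ is the total cost of the leaves of $S$. We assume that splitting a node never increases the cost. Given a positive, strictly increasing penalty $\Phi$, *single pruning* asks for the smallest tree $T^*$ attaining

$$\min_{S\preccurlyeq T}\ \rho(S)+\Phi(|S|). \tag{1}$$

*Family pruning* replaces $\Phi$ by $\alpha\Phi$. It asks for the solutions in order of increasing $\alpha\geq 0$, together with the values of $\alpha$ at which they change.

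Put $\delta_k=\Phi(k+1)-\Phi(k)$. Subadditivity in the sense of [1] is equivalent to concavity, that is, to $\delta_1\ge\delta_2\ge\cdots$, and we assume it throughout. The family is then nested [1], so each member can be reported by listing the nodes removed from its predecessor.

Call $k\in\{1,\dots,n-1\}$ a *corner* if $\delta_k>\delta_{k+1}$. The corners cut $\{1,\dots,n\}$ into consecutive intervals $J_1,\dots,J_r$ on which $\delta_k$ is constant. We call them the *pieces* of $\Phi$. We write $m_j=|J_j|$, and $m(k)$ for the length of the piece containing $k$. Thus $\Phi(k)=k$ has one piece and $\Phi(k)=\sqrt k$ has $n$.

Arithmetic operations and comparisons on real numbers take unit time. Lower bounds refer to algebraic computation trees [2], which may use $+,-,\times,\div$, square roots, sign tests and arbitrary real constants. Logarithms are to base 2, and $\log^+x=\max(0,\log x)$.

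### A. Motivation

For additive penalties, (1) is solved in $O(n)$ time by the bottom-up procedure of classification and regression trees (CART) [3]. Risk bounds for classification often call for $\Phi(k)\propto\sqrt k$ instead. Scott [1] showed that for any subadditive penalty, $T^*$ belongs to the family of the additive penalty, the *CART trees*. He proposed searching that family, and remarked that he knew of no more direct method. He also observed that the relative speed of his two algorithms depends on the shape of $T$.

The CART trees can be obtained from isotonic regression on a rooted tree, which takes $O(n\log n)$ time [4]. The closest work to ours is that of Carlson and Eppstein [5]. They solve a class of bicriterion subtree problems that includes (1) in $O(n\log n)$ time, and the maximum-mean subtree problem in linear time. They show that listing all parametric optima is as hard as sorting. They point out that this does not bound the cost of finding one bicriterion optimum, and ask which other objectives can be optimized faster. We know of no earlier superlinear lower bound for (1) with a subadditive penalty.

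Our question is finer than that of the worst case: *for fixed $T$ and fixed $\Phi$, how many operations does (1) require?* An algorithm that matches the answer on every such pair is *universally optimal*. Guarantees of this kind are known for sorting under a given partial order [6] and for maintaining minima in a given tree [7]. Those results rest on counting linear extensions. Here the complexity also depends on the penalty, and the lower bound must hold for a problem whose output has only $n$ bits.

### B. Overview

Section II collects facts about the CART trees. Section III gives an algorithm that orders the nodes only as far as the corners of $\Phi$ require. Section IV states the main result, derives its consequences, and proves that the algorithm is optimal. The upper and lower bounds meet through an inequality of hook length type for chains of pruned subtrees with prescribed sizes. Section V concludes.

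## II. Additive Penalties and Thresholds

The material in this section is standard in substance [3]–[5]. We derive it in the form we need.

The internal nodes of $T$ form a rooted tree $I$ with $n$ nodes. From now on, the words child, leaf and subtree refer to $I$ unless $T$ is mentioned. A subset of a forest is *rooted* if it is closed under taking parents. Pruned subtrees $S$ correspond to rooted sets $A\subseteq I$, with $|S|=|A|+1$.

If $t\in I$ has children $t',t''$ in $T$, its *gain* is $g(t)=\rho(t)-\rho(t')-\rho(t'')\ge0$. Functions on nodes are extended to sets by summation. With $\varphi(k)=\delta_1+\dots+\delta_k$, problem (1) is to maximize $g(A)-\varphi(|A|)$ over rooted sets.

By [3, ch. 10], for $\lambda\ge0$ the function $g(A)-\lambda|A|$ has a unique smallest maximizer $A(\lambda)$. These sets shrink as $\lambda$ grows, and are constant on finitely many intervals $[\alpha_{\ell-1},\alpha_\ell)$. Hence each node has a *threshold* $\theta(t)\geq 0$ such that $A(\lambda)=\{\theta>\lambda\}$. Thresholds do not increase from parent to child.

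*Lemma 1:* Every rooted set satisfies $g(A)\le\theta(A)$. Equality holds for the sets $\{\theta>\lambda\}$ and $\{\theta\ge\lambda\}$.

*Proof:* Let $\lambda$ be a value of $\theta$. Both $\{\theta>\lambda\}$ and $\{\theta\ge\lambda\}$ maximize $g(A)-\lambda|A|$. For the second set this follows by continuity if $\lambda>0$, and from $g\ge0$ if $\lambda=0$. Thus $\{\theta=\lambda\}$ has mean gain $\lambda$, which gives the equalities. If $A$ is rooted and $A'=A\cap\{\theta=\lambda\}$, then $\{\theta>\lambda\}\cup A'$ is rooted, so $g(A')\le\lambda|A'|$. Sum over $\lambda$. ∎

A *band* is the forest $F$ of all nodes whose thresholds lie in some interval. It is *flat* if $\theta$ is constant on it. When the nodes are listed by nonincreasing threshold, a band occupies an interval of positions, called its *ranks*.

A *test* at $\lambda$ is one of the conditions $x>\lambda$ and $x\ge\lambda$. Numbers passing it are *high*, and the others are *low*. A test divides a band $F$ into the band $U$ of nodes with high threshold and the band $D=F\setminus U$.

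Adjoin to a rooted subset $A$ of $F$ all nodes ranked before $F$. Lemma 1 then gives $g(A)\le\theta(A)$, with equality for $A=U$. So $U$ is the smallest maximizer of $g(A)-\lambda|A|$ in $F$ for the strict test, and the largest for the weak test. It can therefore be found by computing

$$V(t)=g(t)-\lambda+\sum_{u\text{ a child of }t\text{ in }F}\max(0,V(u)) \tag{2}$$

and descending from the roots through nodes with $V>0$, respectively $V\ge0$.

A *block* is a connected set $B$ on which $\theta$ has a constant value $\theta_B$. Its *mean* is $\mu(B)=g(B)/|B|$, and we call $B$ high or low according to its mean. A band partitioned into blocks is viewed as a forest of blocks. Two adjacent blocks may be *merged* if their thresholds agree.

*Lemma 2:* In a band partitioned into blocks, the following rules hold.

- **R1.** If $B'$ is the only child of $B$ and $\mu(B)\le\mu(B')$, they may be merged.
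- **R2.** A low block in $U$ has a child in $U$. If it has only one child in $U$, they may be merged.
- **R3.** A high block in $D$ has a parent in $D$, and they may be merged.

*Proof:* If no child of $B$ has threshold $\theta_B$, then $\{\theta\ge\theta_B\}\setminus B$ is rooted, and Lemma 1 gives $\mu(B)\ge\theta_B$. This proves R2. If $B$ has no parent with threshold $\theta_B$, then $\{\theta>\theta_B\}\cup B$ is rooted, so $\mu(B)\le\theta_B$. This proves R3. In R1, unequal thresholds would give $\mu(B)\ge\theta_B>\theta_{B'}\ge\mu(B')$. ∎

Rule R1 is the familiar pooling of adjacent violators. Rules R2 and R3 are the merging rules of [5].

## III. An Algorithm for Subadditive Penalties

### A. Reduction to Partial Sorting

Call a partition of $I$ into bands, listed in order of rank, *resolved* if each band is flat or has all its ranks in one piece of $\Phi$.

*Proposition 1:* Given a resolved partition, $T^*$ can be found in $O(n)$ time.

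*Proof:* Let $\theta_1\ge\dots\ge\theta_n$ be the sorted thresholds and put $f(k)=\sum_{i\le k}(\theta_i-\delta_i)$. By Lemma 1, a rooted set of size $k$ has objective value at most $f(k)$. Let $k^*$ be the smallest maximizer of $f$. Unless $k^*\in\{0,n\}$,

$$\theta_{k^*}>\delta_{k^*}\ge\delta_{k^*+1}\ge\theta_{k^*+1}. \tag{3}$$

In all cases the first $k^*$ nodes form a set $A^*=\{\theta>\lambda\}$ for some real $\lambda$. This set attains $f(k^*)$, and no other set of size at most $k^*$ does, so it corresponds to $T^*$.

Either $A^*$ is a union of initial bands, or the ranks $k^*$ and $k^*+1$ lie in one band $F$. In the latter case $F$ is not flat, so $\delta_k$ has a constant value $\lambda$ on its ranks. By (3), $A^*\cap F=F\cap\{\theta>\lambda\}$, which (2) finds in $O(|F|)$ time. This leaves at most two candidates per band, besides the empty set, and prefix sums evaluate them all. ∎

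Producing a resolved partition is a form of multiple selection [8]. Selection is known to benefit from sorted runs in the input [9]. Our keys $\theta(t)$, however, are not given, and the runs change as blocks merge.

### B. Splitting a Band

A *run* is a maximal downward path of blocks in which every block but the last has exactly one child. Its *length* is its number of blocks. A forest with $\ell$ leaves has fewer than $2\ell$ runs. Using R1, we keep the means strictly decreasing along every run.

A *sample* for a run is a number $x$ such that at least $1/20$ of its blocks have mean $\ge x$ and at most $1/5$ have mean $>x$.

To *split* a band with a test, we determine $U$ and $D$, perform all the merges that R2 and R3 allow among the blocks present at that moment, and then restore decreasing means by R1. The algorithm is shown in Fig. 1.

```
Initialization:
  Make each node a block and apply R1 along every run;
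  Put the band I on a work list;
Main Loop:
  While the work list is not empty
    Remove a band F, and let b be its number of blocks;
    If the ranks of F lie in one piece, Then
      Declare F final;
    Else
      Choose λ so that the runs with sample > λ have total length ≤ b/5
        and the runs with sample ≥ λ have total length ≥ b/5;
      Split F with the test x > λ, giving F₊ and D;
      Split D with the test x ≥ λ, giving F₀ and F₋;
      Declare F₀ final, and put F₊ and F₋ on the list (omit empty bands);
Output:
  The final bands, in order of rank
```

Fig. 1. Computing a resolved partition. The band $F_0=F\cap\{\theta=\lambda\}$ is flat.

*Lemma 3:* Each of $F_+$ and $F_-$ has at most $\gamma b$ blocks, where $\gamma=199/200$.

*Proof:* By the choice of $\lambda$, at most $2b/5$ blocks have mean $>\lambda$, and $q\ge b/100$ blocks have mean $\ge\lambda$.

In the first split, every leaf of $U$ is high. So the branching blocks of $U$ are no more numerous than the high ones. Rule R2 performs one merge for each low nonbranching block, leaving at most $4b/5$ blocks in $F_+$.

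Suppose that $q'$ of the $q$ blocks fall in $D$, and that the first split performs $z$ merges in $D$. At least $q'-2z$ of these blocks survive unchanged, and they are high in the second split. By R3, $F_-$ has no more blocks than there are low blocks in that split. This number is at most

$$b-(q-q')-z-\max(0,q'-2z)\le b-q/2.\qquad ∎$$

Spending $O(b)$ time on a split would be too slow. The next lemma makes the cost proportional to the number of runs.

*Lemma 4:* After $O(n)$ initialization, a band with $s$ runs can be split in $O(s)$ amortized time, while maintaining a sample for every run.

*Proof:* Store each sequence of blocks in a finger tree [10], annotated with its length, number of nodes, total gain and last mean. Insertion or deletion at either end takes $O(1)$ amortized time. Concatenating sequences of lengths $a,a'$ takes $O(\log(2+\min(a,a')))$ amortized time. So does cutting a sequence into such parts at a given position or mean.

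Call a sequence *terminal* if its last block is a leaf of its band, and *inner* otherwise. Give a sequence of length $a\ge1$ the potential

$$2a-\log a\quad\text{(terminal)},\qquad 4a+\log a\quad\text{(inner)}.$$

Empty sequences have potential zero. The following facts are immediate, using $aa'/(a+a')\ge\min(a,a')/2$.

1. Deleting $d$ blocks lowers the potential by at least $d$. Inserting one block raises it by at most 5. Changing a sequence from inner to terminal does not raise it.
2. Cutting a sequence into nonempty parts of lengths $a,a'$, the upper terminal and the lower of the original type, lowers the potential by at least $\log\min(a,a')-1$.
3. Concatenating an inner sequence of length $a$ above a sequence of length $a'$ lowers it by at least $\log\min(a,a')-1$.

A split has three steps.

*Step 1: Finding $U$.* Cut every run into its *head* of high blocks and its *tail* of low blocks. Leaves of $U$ are high by R2, and roots of $D$ are low by R3. So each run lies wholly in $U$, lies wholly in $D$, or is divided exactly between head and tail. We may therefore contract every head and every tail to one vertex and apply (2), with $g(t)-\lambda$ summed over the contracted nodes. This takes $O(s)$ time. Fact 2 pays for cutting the divided runs.

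*Step 2: Applying R2 and R3.* For a run wholly in $U$, rule R2 collapses the tail to one block. For a run wholly in $D$, rule R3 collapses the head. Fact 1 pays for the collapse and for the cut made in Step 1. Every other merge is along an edge between two runs, so there are at most $s$ of them. Remove the blocks involved from the ends of their sequences, and treat the $O(s)$ newly formed blocks as sequences of length one.

No terminal sequence becomes inner in this step. Its last block is a leaf, high if in $U$ and low if it belongs to a surviving tail in $D$. Such a block takes part in a merge only if it is the sole block of its sequence.

*Step 3: Forming the new runs.* There are now $O(s)$ sequences, each with decreasing means. A traversal of the forest they form groups them into runs in $O(s)$ time. Join the sequences of each run from the bottom up. To join two sequences, remove the last block of the upper one, merge it with the facing ends of the two sequences for as long as R1 applies, put it back, and concatenate. Facts 1 and 3 give $O(1)$ amortized time per join.

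Initialization is Step 3 applied to $n$ sequences of length one, with total potential at most $4n$.

It remains to maintain samples. For a sequence of length $a$, take the mean of block number $\lceil a/10\rceil$, at cost $O(\log 2a)$. After at most $a/50$ insertions and deletions, the length is between $0.98a$ and $1.02a$. At least $0.08a$ means are at least the chosen value, and at most $0.12a$ exceed it. So it is still a sample.

In a cut, the longer part inherits the sample and counts the shorter part as deleted, while the shorter part gets a new sample. In a concatenation, the sample of the longer part is kept and the shorter part counts as inserted. Recompute a sample when the sizes $d_1,d_2,\dots$ of the changes since its computation total more than $a/50$. The current length is then at most $51\sum d_i$, so this costs $O(\log(2\sum d_i))=O(\sum\log 2d_i)$. That is within a constant factor of the time already allowed for those changes. ∎

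### C. Running Time

A *growth order* is a bijection $\sigma:I\to\{1,\dots,n\}$ that numbers parents before their children. The *height* $\eta(t)$ is the number of nodes on a longest downward path from $t$. Define

$$w(t)=\log^+\frac{n}{\eta(t)\,m(\sigma(t))},\qquad W(\sigma)=\sum_{t\in I}w(t). \tag{4}$$

*Proposition 2:* Let $\sigma$ be a growth order that lists the nodes by nonincreasing threshold. The algorithm of Fig. 1 takes $O(n+W(\sigma))$ time.

*Proof:* Call a band *active* if it reaches the Else branch, and let $b(F)$ be its number of blocks at that time. Weighted selection finds $\lambda$ in time linear in the number of runs, and $D$ has no more leaf blocks than $F$. By Lemma 4, it suffices to bound the total number of leaf blocks of active bands.

In each leaf block of $F$, choose a *witness* node with no child in that block. Since $F$ is a band, a witness has no proper descendant in $F$. We count the pairs $(F,t)$, with $F$ active and $t$ a witness of $F$, in three cases.

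*Case 1: $b(F)\ge n/\eta(t)$.* Any two active bands are nested or disjoint. By Lemma 3, those with $x\le b(F)<x/\gamma$ are disjoint, so they number at most $n/x$. Hence $O(n/x)$ active bands have $b(F)\ge x$.

Partition $I$ into paths by linking every nonleaf node to a child of greatest height. The path $P$ through $t$ has $|P|\ge\eta(t)$, and contains at most one witness of each band. It therefore contributes $O(|P|)$ pairs. The total is $O(n)$.

*Case 2: $b(F)<m(\sigma(t))$.* Let $J_j$ contain $\sigma(t)$. The ranks of $F$ meet $J_j$ but do not lie within it, so they include an endpoint of $J_j$. The active bands containing a given rank are nested. By Lemma 3, those with $b(F)<m_j$ have $O(m_j)$ blocks altogether. Summing over $j$ gives $O(n)$.

*Case 3: $m(\sigma(t))\le b(F)<n/\eta(t)$.* By Lemma 3, each $t$ belongs to $O(1+w(t))$ such bands. ∎

## IV. The Complexity of Subadditive Pruning

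We now show that the algorithm cannot be improved on any tree or for any penalty.

*Definition 1:* Let $k_1<\dots<k_{r-1}$ be the corners of $\Phi$. Then $N(T,\Phi)$ is the number of chains $S_1\preccurlyeq\dots\preccurlyeq S_{r-1}\preccurlyeq T$ with $|S_j|=k_j+1$. If there are no corners, $N(T,\Phi)=1$.

This is an entry of the flag $f$-vector [11] of the lattice of pruned subtrees. A second description will be useful. A *labeling* is a map $c:I\to\{1,\dots,r\}$ that takes each value $j$ exactly $m_j$ times. It is *monotone* if labels do not decrease from parent to child. The sets $\{c\le j\}$ identify monotone labelings with the chains in Definition 1.

Let $h(t)$ be the number of nodes in the subtree of $I$ rooted at $t$. When $\Phi$ is strictly concave, $N(T,\Phi)$ is the number $\Lambda(T)$ of growth orders, which is given by the hook length formula [12]

$$\Lambda(T)=n!\Big/\prod_{t\in I}h(t). \tag{5}$$

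For arbitrary corners, the following inequality takes the place of (5). It is proved in Section IV-B.

*Proposition 3:* For every growth order $\sigma$,

$$\log N(T,\Phi)\ge \tfrac14W(\sigma)-O(n).$$

### A. Main Result

*Theorem 1:* For every $T$ and every subadditive $\Phi$, the following hold with absolute implied constants.

1. The algorithm of Section III solves single pruning in $O(|T|+\log N(T,\Phi))$ time, including all preprocessing.
2. Every algebraic computation tree that returns a minimizer of (1) for this $T$ and $\Phi$ and all costs $\rho$ has depth $\Omega(|T|+\log N(T,\Phi))$. This holds even if it need only accept when the root of $T$ is the unique minimizer, and reject when the root is not a minimizer.
3. In the same two senses, the complexity of family pruning is $\Theta(|T|+\log\Lambda(T))$, regardless of $\Phi$.

The first consequence concerns the penalties that motivated [1].

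*Corollary 1:* Let $\Phi$ be strictly concave, for instance $\Phi(k)=k^\tau$ with $0<\tau<1$. On every tree, single pruning and family pruning both have complexity

$$\Theta\Big(n+\sum_{t\in I}\log\frac n{h(t)}\Big).$$

This is $\Theta(n\log n)$ whenever $T$ has depth at most $n^{0.99}$.

*Proof:* Use (5). For the last claim, the average of $h(t)$ is at most the depth of $T$, and the logarithm is concave. ∎

Thus for the square root penalty there is no tree on which a direct method saves more than a constant factor over an optimal computation of all the CART trees.

In [1], $\Phi^1$ *dominates* $\Phi^2$ if, for all $a>b>c$, the ratio $(\Phi(a)-\Phi(b))/(\Phi(b)-\Phi(c))$ is at least as large for $\Phi^1$ as for $\Phi^2$. It is proved there that the family of $\Phi^2$ is then contained in that of $\Phi^1$. Difficulty is ordered the other way.

*Corollary 2:* If $\Phi^1$ and $\Phi^2$ are subadditive and $\Phi^1$ dominates $\Phi^2$, then $N(T,\Phi^1)\le N(T,\Phi^2)$ for every $T$.

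*Proof:* Taking $a,b,c$ consecutive shows that every corner of $\Phi^1$ is a corner of $\Phi^2$. Any chain of pruned subtrees can be refined to include further sizes. ∎

We can also say which penalties are as cheap as additive ones.

*Corollary 3:* Let $H=\sum_j(m_j/n)\log(n/m_j)$. The worst case complexity of single pruning over trees with $n+1$ leaves is $\Theta(n(1+H))$.

*Proof:* On every tree, $N\le n!/\prod_j m_j!\le2^{nH}$. If $I$ is filled level by level from left to right, then $O(n/2^i)$ nodes have height $i$, so $\sum_t\log\eta(t)=O(n)$. Then (4) gives $W(\sigma)\ge nH-O(n)$, and Proposition 3 applies. ∎

For example, interpolating $\sqrt k$ linearly between powers of two changes it by less than two percent, yet lowers the worst case complexity from $\Theta(n\log n)$ to $\Theta(n)$. More generally, we have the following.

*Corollary 4:* For every subadditive $\Phi$ and $0<\epsilon\le1$, a subtree within a factor $1+\epsilon$ of the minimum in (1) can be found in $O(n\log(2/\epsilon))$ time.

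*Proof:* Let $\tilde\varphi$ interpolate $\varphi$ linearly at $a_0=0$, $a_{j+1}=\min(n,a_j+1+\lfloor\epsilon a_j\rfloor)$. If $a_j<k<a_{j+1}$, then $k\le(1+\epsilon)a_j$. Since $\varphi$ is increasing and concave with $\varphi(0)=0$, this gives $\tilde\varphi\le\varphi\le(1+\epsilon)\tilde\varphi$. For $\tilde\varphi$ we have $m(k)\ge\epsilon k/2$ outside the last piece, and the last piece contributes at most $1$ to $H$. Hence $H=O(\log(2/\epsilon))$. Prune exactly with $\tilde\varphi$. ∎

Finally, the tree and the penalty cannot be assessed separately. Let $I$ be a path of $p$ nodes above a perfectly balanced tree of $p$ nodes. A penalty with corners $1,\dots,p$ has $N=1$ and takes linear time. A penalty with corners $p,\dots,2p-1$ has the same entropy $H$ and takes $\Theta(n\log n)$ time.

### B. Proof of Proposition 3

We construct many labelings that are nearly monotone, and then repair them. The repair is Floyd's heap construction (see [12]).

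*Lemma 5:* Fix $X\subseteq I$. Call a labeling *admissible* if $c(u)\le c(v)$ whenever $u\notin X$ and $v$ is a descendant of $u$. There are at most $N(T,\Phi)\prod_{t\in X}h(t)$ admissible labelings.

*Proof:* Visit the nodes in a fixed order, children before parents. At $t$, sift its label downward, exchanging it with the smallest child label for as long as that label is strictly smaller. The subtree at $t$ is then monotone.

Before $u$ is visited, neither its label nor the multiset of labels in its subtree has changed. So nothing moves during the visit to a node $u\notin X$. The sift at $t\in X$ ends at one of $h(t)$ nodes, and knowing that node allows it to be undone. Hence the final monotone labeling and these endpoints determine the original labeling. ∎

We wish to exchange labels among nodes that are close in the order $\sigma$. A node can receive an earlier label only if its ancestors outside $X$ move earlier too. To make room for them, we postpone some subtrees to the end of the order. The next lemma chooses these subtrees while losing at most half of $W=W(\sigma)$. Put $q_i=n4^{-i}$.

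*Lemma 6:* There are a set $Z\subseteq I$, closed under taking descendants, and integers $i(t)\ge0$ such that

1. $w(Z)\le W/2$;
2. $\sum_t i(t)\le18n$;
3. for every $t$, either $h(t)>q_{i(t)}$ or at least $q_{i(t)}$ nodes of $Z$ precede $t$ in $\sigma$.

*Proof:* For $i\ge0$, let $C_i=\{t:h(t)\le q_i\}$. Let $E_i$ consist of the first $\lceil2^{i+3}q_i\rceil$ nodes of $C_i$, or all of $C_i$ if it has fewer. Since $C_i$ is empty when $q_i<1$, we have $|E_i|\le9n2^{-i}$.

If $E_i=C_i$, set $Z_i=\emptyset$. Otherwise consider the subtrees rooted at the topmost nodes of $E_i$. They are disjoint, cover $E_i$, and have at most $q_i$ nodes each. Greedily form $2^{i+2}$ disjoint groups of them, each containing between $q_i$ and $2q_i$ nodes of $E_i$. Let $Z_i$ be the union of the group with least total $w$. Then $w(Z_i)\le2^{-i-2}W$, so $Z=\bigcup_i Z_i$ satisfies 1).

Let $i(t)$ be the least $i$ with $t\notin E_i$. Then $\sum_t i(t)\le\sum_i|E_i|\le18n$. If $h(t)\le q_i$ for $i=i(t)$, then $t\in C_i\setminus E_i$. So $t$ follows all of $E_i$, which includes at least $q_i$ nodes of $Z_i$. ∎

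We need one inequality relating subtree sizes to heights. Nodes of equal height have disjoint subtrees, so their values $h(t)$ sum to at most $n$. Therefore, for every integer $a\ge1$,

$$\sum_{t:\,\eta(t)\le a}\frac{h(t)}{\sqrt{a\,\eta(t)}}\le n\sum_{i=1}^a\frac1{\sqrt{ai}}\le2n. \tag{6}$$

*Step 1: Discarding nodes with large subtrees.* Let $Q=\{t:h(t)>q_{i(t)}\}$. For $t\in Q$,

$$w(t)\le\log\frac n{\eta(t)}=2\log\frac{h(t)}{\sqrt{n\eta(t)}}+2\log\frac n{h(t)}\le\frac{2h(t)}{\sqrt{n\eta(t)}}+4i(t).$$

By (6) and Lemma 6, $w(Q)\le76n$. Hence the set $G=\{t\notin Z\cup Q:w(t)>0\}$ has $w(G)\ge W/2-76n$.

*Step 2: Windows.* Let $z_k$ be the number of $u\in Z$ with $\sigma(u)<k$. Divide the positions $1,\dots,n$ from left to right into *windows*. The window $\Gamma$ starting at $k$ has length $L_\Gamma=z_k+1$, except that the last window is truncated at $n$. We keep $L_\Gamma$ for the untruncated length, so $\sum_\Gamma L_\Gamma\le2n$.

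Let $G_\Gamma=\{t\in G:\sigma(t)\in\Gamma\}$ and $x_\Gamma=|G_\Gamma|$. At most $2z_k<2L_\Gamma$ nodes of $Z$ precede a node $t\in G_\Gamma$. Lemma 6 therefore gives $\log(n/L_\Gamma)\le1+2i(t)$. Since $x\log(L/x)\le L$,

$$\sum_\Gamma x_\Gamma\log\frac n{x_\Gamma}\le\sum_{t\in G}(1+2i(t))+\sum_\Gamma L_\Gamma\le39n. \tag{7}$$

Here and below, windows with $x_\Gamma=0$ are ignored. The same argument proves (7) for any subset of $G$.

Delete one node from each $G_\Gamma$ of odd size. That node has $w(t)\le\log n\le x_\Gamma\log(n/x_\Gamma)+x_\Gamma$, so the total loss is at most $40n$. We may thus assume that every $x_\Gamma$ is even, that (7) holds, and that $w(G)\ge W/2-116n$.

*Step 3: The labelings.* In each window put $y=x_\Gamma/2$. Let $X_\Gamma$ consist of $y$ nodes of $G_\Gamma$ of least height. Let $Y_\Gamma$ consist of $y$ positions $k\in\sigma(G_\Gamma)$ with least $m(k)$. Write $X=\bigcup X_\Gamma$ and $Y=\bigcup Y_\Gamma$.

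Assign the nodes of each $X_\Gamma$ to the positions $Y_\Gamma$ in any way. List the nodes outside $X\cup Z$ in the order $\sigma$, followed by the nodes of $Z$ in the order $\sigma$. Assign this list to the positions outside $Y$ in increasing order. Label every node by the index of the piece containing its position.

We claim that the labeling is admissible. Let $u\notin X$ and let $v$ be a proper descendant of $u$. If $v\notin X$, then $u$ precedes $v$ in the list, because $Z$ is closed under taking descendants.

Suppose instead that $v\in X_\Gamma$, where $\Gamma$ starts at $k$. Then $u\notin Z$, since $v\notin Z$. Let $\xi$ be the number of $t\in X$ with $\sigma(t)<k$, which is also the number of positions of $Y$ before $k$. The number of nodes outside $X\cup Z$ that precede $v$ in $\sigma$ is at most

$$(k-1-\xi-z_k)+(\sigma(v)-k)\le k-1-\xi.$$

The right side is the number of positions before $k$ that are not in $Y$. So $u$ is placed before $k$, while $v$ is placed in $\Gamma$. This proves the claim.

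*Step 4: Counting.* Fix a window and let $y_j=|Y_\Gamma\cap J_j|$. The construction labels $X_\Gamma$ in $M_\Gamma=y!/\prod_j y_j!$ distinct ways. Using $y_j!\le m_j^{y_j}$ and the choice of $Y_\Gamma$,

$$\log M_\Gamma\ge y\log\frac ye-\frac12\sum_{t\in G_\Gamma}\log m(\sigma(t)). \tag{8}$$

Let $a$ be the greatest height in $X_\Gamma$. By (6) and Jensen's inequality,

$$\begin{aligned}\sum_{t\in X_\Gamma}\log h(t)&\le y\log\frac{2n}y+\frac12\sum_{t\in X_\Gamma}\log\eta(t)+\frac y2\log a\\&\le y\log\frac{2n}y+\frac12\sum_{t\in G_\Gamma}\log\eta(t).\end{aligned}\tag{9}$$

The last step holds because the other $y$ nodes of $G_\Gamma$ have height at least $a$. Subtracting (9) from (8), and recalling that $w>0$ on $G$, gives

$$\log M_\Gamma-\sum_{t\in X_\Gamma}\log h(t)\ge\frac12w(G_\Gamma)-2y\log\frac ny-y\log 2e.$$

The choices in different windows are independent. Summing over windows and applying Lemma 5 and (7), we obtain

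$$\log N(T,\Phi)\ge \tfrac12 w(G)-O(n)\ge\tfrac14W-O(n).\qquad □$$

### C. Proof of Theorem 1

Part 1) follows from Propositions 1–3.

For part 2) we use Ben-Or's theorem [2]: if an algebraic computation tree of depth $d$ decides membership in a subset of $\mathbb R^n$ with $M$ connected components, then $\log M=O(d+n)$. The gain vectors for which the root is optimal form a convex set, so the theorem gives nothing when applied directly. We disconnect this set by restricting to monotone gains and removing a ball.

For a monotone labeling $c$, let $g^c(t)$ be the value of $\delta_k$ on the piece $J_{c(t)}$. These $N=N(T,\Phi)$ vectors are distinct, and each has the same Euclidean norm as $\delta=(\delta_1,\dots,\delta_n)$. Choose $\epsilon>0$ so that the closed balls of radius $\epsilon$ about them are disjoint.

Given a computation tree of depth $d$ as in part 2), build another with input $g\in\mathbb R^I$. It rejects unless

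- $g$ is nonnegative and does not increase from parent to child, and
- $\|g\|^2\ge\|\delta\|^2-\epsilon^2$.

It then gives every leaf of $T$ the cost $\varphi(n)+2$, computes the internal costs that produce the gains $g$, and runs the given tree. Its depth is $d+O(n)$. Let $\Sigma$ be the set it accepts.

Take $g\in\Sigma$, and let $\sigma$ be a growth order that lists the gains as $g_1\ge\dots\ge g_n$. Put $g_{n+1}=0$. Every prefix of $\sigma$ is rooted and the root of $T$ is a minimizer, so $\Delta_k=\sum_{i\le k}(\delta_i-g_i)\ge0$ for all $k$. Summation by parts gives

$$\begin{aligned}\epsilon^2\ge\|\delta\|^2-\|g\|^2&=\sum_k(\delta_k-g_k)^2+2\sum_k(g_k-g_{k+1})\Delta_k\\&\ge\sum_k(\delta_k-g_k)^2.\end{aligned}$$

The last sum is $\|g-g^c\|^2$, where $c(t)$ is the index of the piece containing $\sigma(t)$. Thus $\Sigma$ lies in the union of the $N$ balls.

Conversely, $g^c(A)\le\varphi(|A|)$ for every $A$. So for the gains $\beta g^c$ with $0<\beta<1$, the root of $T$ is the unique minimizer. When $\beta$ is close to 1, this vector lies in $\Sigma$ and in the ball about $g^c$. Hence $\Sigma$ has at least $N$ components, and

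$$\log N=O(d+n). \tag{10}$$

Now take the costs constructed from $\beta g^c$. Lowering the cost of any one leaf of $T$ to 1 makes $T$ strictly better than its root. So on this input the given computation tree must read all $n+1$ leaf costs, and $d\ge(n+1)/2$. With (10), this proves part 2).

For the upper bound in part 3), run Fig. 1 with every $k$ treated as a corner. By Propositions 2 and 3 this takes $O(n+\log\Lambda(T))$ time. All final bands are flat, so they give the CART trees in order. By [1, Th. 2], the family of $\Phi$ consists of CART trees. It is therefore determined by the lower envelope of at most $n+1$ lines $\alpha\mapsto\rho(S)+\alpha\Phi(|S|)$. These are already sorted by slope, so the envelope takes $O(n)$ time.

For the lower bound, given a growth order $\sigma$, set $g(t)=(n+1-\sigma(t))\,\delta_{\sigma(t)}$. These gains decrease strictly along $\sigma$, so the best rooted set of each size is a prefix of $\sigma$. The prefix of size $k$ has objective value $\sum_{i\le k}\delta_i(n+1-i-\alpha)$, and is the unique optimum for $n-k<\alpha<n-k+1$. The family thus determines $\sigma$. A computation tree needs a separate leaf for each of these $\Lambda(T)$ lists of subtrees, so its depth is $\Omega(\log\Lambda(T))$. Its depth is also $\Omega(n)$ by the argument for part 2), since the output determines the solution at $\alpha=1$. □

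## V. Conclusion

The complexity of pruning with a subadditive penalty depends on the penalty only through the positions of its corners, and not on how sharply it bends there. Up to a constant factor, it is the time needed to read the tree plus the number of bits needed to describe a chain of pruned subtrees with sizes at those corners. This is so although only one subtree is requested, and it remains so when the only question is whether to keep any split at all. For objectives that combine an additive cost with a concave function of size, this also answers the question in [5] of when $O(n\log n)$ can be improved.

Two limits of the result deserve mention. First, the lower bound concerns real costs, as in regression and source coding. Misclassification counts are bounded integers, and algorithms that use them as array indices fall outside the model. Second, concavity is essential to Proposition 1. General size-based penalties include the problem of finding a minimum cost tree of prescribed size, which has a truly subquadratic algorithm exactly when $(\min,+)$-convolution does [13]. A characterization covering all penalties would have to settle that problem too.
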